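# Synthesized Rank Bounds under a Stable Pre–Post Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized clinical trials (RCTs) exclude many patients, and observational data on those patients are confounded. Synthesized Difference in Differences and related algorithms bridge the gap by modeling the confounding. We instead leave confounding unrestricted and assume that the copula of the baseline outcome and each potential follow-up outcome is the same for eligible and excluded patients. We require linked records, a continuous baseline, and a bounded follow-up outcome that is continuous in the trial.

We derive the sharp bounds on the conditional average treatment effect. We then find a necessary and sufficient condition on the copula for the bounds to collapse to a point for every outcome distribution and every confounding mechanism with overlap. We also propose Synthesized Rank Bounds (SRB), whose confidence intervals within a covariate stratum are valid in finite samples and converge to the sharp bounds. For totally positive copulas satisfying a Lipschitz condition, SRB attains the optimal worst-case length under overlap for each treatment's mean, up to logarithmic factors in the sample size $N$ and an additive $O(\sqrt{\log N/N})$. This length is polynomially small in a family of bounded noise models. It is only of order $1/\sqrt{\log N}$ for Gaussian copulas, where we obtain the exact constant.

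## 1 Introduction

RCTs remove confounding, but only among the patients they admit. Exclusion criteria often shut out entire groups, such as children or people who use substances. Clinicians treat these patients anyway, so observational records of their outcomes exist. The records are confounded because clinicians act on information that never reaches the dataset.

Strobl and Lasko [19] combined the two sources with *Synthesized Difference in Differences* (SDD). Ordinary Difference in Differences holds the confounding constant across time. SDD lets it shift according to three coefficients, learns those coefficients in the trial, and applies them to everyone. The confounding must therefore follow the same rule in eligible and excluded patients. Clinicians may however prescribe quite differently to the excluded, often for the very reasons behind the exclusion.

We therefore consider the following problem:

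> **Objective.** Determine what a narrow RCT and observational pre–post data reveal about the treatment effect in excluded patients, and how accurately, when nothing is assumed about how treatments were chosen.

Some link between the two groups is needed, or else the trial is irrelevant. We choose a link that concerns the course of the disease. Rank each patient among those with the same covariates, once at baseline and once at follow-up under a given treatment. We assume that the joint law of the two ranks, or their *copula*, does not depend on the covariates. Outcome distributions, treatment effects and prescribing may all change freely with the covariates. Prescribing may even depend on the future outcomes themselves.

We obtain four results for a continuous baseline and a bounded follow-up outcome that is continuous in the trial. *Overlap* means that a treatment is given with some minimum probability whatever the patient's two ranks.

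1. A sweep through the outcome values gives the sharp bounds for every copula (Theorem 1).
2. The bounds collapse for all outcome distributions and all confounding with overlap if and only if the copula satisfies a separation condition (Theorem 2).
3. Within a covariate stratum, a polynomial time algorithm covers the sharp bounds in finite samples and converges to them (Theorem 3).
4. For totally positive copulas with a Lipschitz property, one explicit function of the copula bounds both the algorithm's interval length under overlap and the worst-case length of every valid competitor (Theorem 4). The two bounds match up to logarithmic factors in the sample size, a near-parametric additive term and, for the difference of two treatments, a factor of two.

These results have a price. Our assumption neither implies nor follows from that of SDD, and it cannot be verified in the excluded patients. We also need each patient's two measurements to be linked. Finally, the optimal rate can be slow.

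Section 2 states the assumptions, and Section 3 reviews earlier work. We study the population bounds in Section 4 and introduce the algorithm in Section 5. Section 6 computes the rates in two families, and Section 7 concludes. The Appendix contains the longer proofs.

## 2 Potential Outcomes

Each patient has covariates $X$, a baseline outcome $Y_0$ measured before treatment, and potential follow-up outcomes $Y_1(0),Y_1(1)\in[0,1]$. The observational data record $X$, $Y_0$, the treatment $T\in\{0,1\}$ and $Y_1=Y_1(T)$.

Let $G_x$ and $F_{tx}$ denote the distribution functions of $Y_0$ and $Y_1(t)$ given $X=x$, and let $\mu_t(x)=\mathbb E(Y_1(t)\mid X=x)$. The conditional average treatment effect (CATE) is
$$f(x)=\mu_1(x)-\mu_0(x)=\int_0^1\{F_{0x}(y)-F_{1x}(y)\}\,dy .$$

We need the RCT to admit only one covariate value $x_R$:

**Assumption 1.** (Valid trial) Arm $t$ of the RCT samples from the population law of $(Y_0,Y_1(t))$ given $X=x_R$.

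This follows from randomization when trial entry depends only on $X$, as in [19]. We also require well-defined ranks:

**Assumption 2.** (Continuity) $G_x$ is continuous for every $x$, and $F_{tx_R}$ is continuous for each $t$.

The follow-up outcome may have any distribution on $[0,1]$ among the excluded. Let $U=G_X(Y_0)$ denote the baseline rank. A *copula* is a probability measure on $[0,1]^2$ with uniform margins. Our only link between patients with different covariates is:

**Assumption 3.** (Stable ranks) For each $t$ there are a copula $C_t$ and a follow-up rank $V_t$ such that, given any $X=x$, we have $(U,V_t)\sim C_t$ and $Y_1(t)=F_{tx}^{-1}(V_t)$.

Assumption 3 holds for example when $Y_0=g(X,\varepsilon)$ and $Y_1(t)=g_t(X,\varepsilon_t)$, where the functions increase in their errors and the continuous errors are jointly independent of $X$. It thus covers additive models with a hidden confounder that is independent of $X$ and whose influence changes over time.

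The errors may depend on $T$ in any way. We allow $C_0\ne C_1$ and place no restriction on the dependence between $V_0$ and $V_1$ given $U$. Clinicians may therefore select patients on their individual gains.

We say that treatment $t$ has **overlap** $\delta>0$ at $x$ if
$$\mathbb P(T=t\mid U,V_t,X=x)\ge\delta .$$
Our bounds and intervals are valid without overlap. We use it only to describe their width.

In summary, the RCT identifies $C_0$ and $C_1$, and we carry nothing else over to the excluded patients.

## 3 Related Work

One group of methods extrapolates a model of the bias. Kallus et al. [13] take the bias to be linear in the covariates. SDD [19] writes the CATE as a linear combination of four observational regressions, and a later algorithm uses convex combinations [20]. These methods are inconsistent in general when the bias of the excluded patients follows a different rule.

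A second group uses ranks or panel structure. Changes in changes [1] and its copula formulation [10] hold the dependence between rank and treatment group fixed over time. Callaway and Li [5] and Callaway [4] hold a copula of outcomes fixed over time, in addition to assumptions that identify the margins. Other approaches impose rank invariance or similarity across treatments [7, 11], or treat repeated outcomes as measurements of a latent trait [12]. Each of these restricts selection. We borrow the idea of a stable copula, but we apply it across covariates and leave selection free.

A third group bounds the effect. Manski's bounds [18] assume nothing about selection and do not collapse. Sensitivity analysis narrows them by capping the strength of confounding [21]. Kitagawa [14] obtains sharp bounds from an envelope of densities when an instrument is independent of the potential outcomes. Our Condition (1) reduces to such an envelope for the independence copula.

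The closest work shows that tails can overcome selection. This idea goes back to identification at infinity [6, 8]. Cai et al. [3] characterize identification under overlap through density ratios within a given class of outcome distributions, and they bound the sample size by covering numbers of that class. Ma et al. [17] estimate a Gaussian mean at a $1/\sqrt{\log n}$ rate under non-ignorable missingness. Luo and Gao [16] find a similar rate for intervals that adapt to unknown contamination.

In this paper, the outcome distributions are unrestricted, and the dependence that replaces a distributional class is learned from the trial. The density ratio argument in Theorem 2 is in the spirit of [3]. The sweep is a version of the moving knife procedure [9], and our lower bound uses the usual modulus argument for confidence intervals [15]. To our knowledge, the sharp bounds and the matching upper and lower bounds over a nonparametric class of copulas are new.

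## 4 Rank Bounds

We fix an excluded covariate value $x$. We work with one treatment $t$ at a time and drop the subscripts when possible.

### 4.1 Sharp Bounds

The observational data identify the measure
$$Q(A\times B)=\mathbb P(U\in A,\ T=t,\ Y_1\in B\mid X=x).$$
A candidate distribution function $F$ on $[0,1]$ assigns the outcomes in $(y,y']$ to the ranks in $(F(y),F(y')]$. The treated patients whom we observe must fit inside that slice of the population. We therefore call $F$ **compatible** if
$$Q(A\times(y,y'])\le C\big(A\times(F(y),F(y')]\big)\tag{1}$$
for all intervals $A\subseteq[0,1]$ and all real $y<y'$. Taking $A=[0,1]$ gives Manski's bounds. When $Q$ and $C$ have positive densities $q$ and $c$, Condition (1) for an absolutely continuous $F$ becomes the differential inequality
$$F'(y)\ge\operatorname*{ess\,sup}_u\frac{q(u,y)}{c(u,F(y))}.$$

We solve Condition (1) greedily. Take a grid $-1=y_0<y_1<\dots<y_k=1$, set $v_0=0$, and give each outcome cell as few ranks as possible:
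$$v_j=\min\big\{v\ge v_{j-1}:\ Q(A\times(y_{j-1},y_j])\le C(A\times(v_{j-1},v])\text{ for all intervals }A\big\}.\tag{2}$$
We call this recursion the *sweep*.

**Theorem 1.** (Sharp bounds) *Consider Assumptions 1–3.*

*(a) A pair $(F_0,F_1)$ arises at $x$ in some population that satisfies the assumptions and generates the observed laws if and only if $F_0$ and $F_1$ are each compatible.*

*(b) The compatible distribution functions for treatment $t$ have a pointwise smallest member $\underline F_t$ and a pointwise largest member $\overline F_t$. The sweep on dyadic grids yields $\underline F_t$ in the limit. The sweep applied to $1-Y_1$ and $1-V_t$ yields $\overline F_t$.*

*(c) The identified set for $f(x)$ is*
$$\Big[\int_0^1(\underline F_0-\overline F_1)\,dy,\ \int_0^1(\overline F_0-\underline F_1)\,dy\Big].$$

The same two functions thus bound all quantiles simultaneously. The data refute the assumptions whenever no compatible $F$ exists.

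### 4.2 Point Identification

We next ask when the bounds meet. Write $\ell(u,v)=\mathbb P(V>v\mid U=u)$. Let $I_\delta(v)$ be the set of $v'\in[0,1]$ such that, for almost every $u$,
$$\ell(u,v')\ge\delta\,\ell(u,v)\quad\text{and}\quad1-\ell(u,v')\ge\delta\,\{1-\ell(u,v)\}.$$
This set is an interval containing $v$. Let $W(\delta)=\sup_v|I_\delta(v)|$.

We call $C$ **separating** if, for all $0\le v<v'\le1$ and all $\epsilon>0$, each of the events
$$\ell(U,v')<\epsilon\,\ell(U,v)\qquad\text{and}\qquad1-\ell(U,v)<\epsilon\,\{1-\ell(U,v')\}$$
has positive probability. Roughly, some baseline values must make a slightly larger change in rank far less likely than a smaller one.

**Theorem 2.** (Point identification) *Consider Assumptions 1–3 and $\delta\in(0,1/2]$.*

*(a) Among populations with copula $C$ and overlap $\delta$, the supremum of the width of the sharp bounds on $\mu_t(x)$ equals $W(\delta)$.*

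*(b) $F_{tx}$ is point identified in every population with copula $C$ and positive overlap if and only if $C$ is separating.*

*(c) If $C$ is separating, then positive overlap identifies $F_{tx}$ even if the copula at $x$ is only known to lie between $\Gamma^{-1}C$ and $\Gamma C$ for some unknown finite $\Gamma$.*

*Proof.* Let $C_F$ denote the law of $(U,F^{-1}(V))$ when $(U,V)\sim C$. Let $F$ be the truth, and let $\tilde F$ be compatible. Overlap gives $\delta C_F\le Q$, and compatibility gives $Q\le C_{\tilde F}$ (see the proof of Theorem 1). Evaluating on the sets $A\times(y,1]$ and $A\times[0,y]$ shows that $\tilde F(y)\in I_\delta(F(y))$. Integration over $y$ bounds the width by $W(\delta)$.

Conversely, let $Y_1(t)=1\{V>v\}$, and give treatment $t$ independently with probability $\delta$. The distribution on $\{0,1\}$ with mass $v'$ at zero is then compatible exactly when $v'\in I_\delta(v)$. This proves (a).

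For $v'>v$ the second inequality defining $I_\delta(v)$ holds automatically, and for $v'<v$ the first does. Hence $I_\delta(v)=\{v\}$ for all $\delta$ and $v$ exactly when $C$ is separating. This proves (b).

For (c), suppose two populations with constants $\Gamma$ and $\tilde\Gamma$ share $Q$, and the first has overlap $\delta$. Then $(\delta/\Gamma)C_F\le Q\le\tilde\Gamma C_{\tilde F}$, so the same argument gives $\tilde F=F$. ∎

Two separating copulas therefore identify the CATE of every excluded patient under any confounding with overlap. Section 6 gives examples.

Copulas whose densities are bounded away from zero and infinity are not separating, but they can still be informative. Let $\chi=\max_v\mathbb P(U\le v<V)$ be the largest probability of crossing a quantile. For $v'>v$ in $I_\delta(v)$, integrating the first inequality over $u\le v'$ gives $\delta(v'-v)\le\chi$. The case $v'<v$ is symmetric. Hence $W(\delta)\le2\chi/\delta$ for every copula.

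The bounds can also collapse in a particular population without separation or overlap. Suppose everyone with baseline rank in an interval $A$ receives treatment $t$. If $C(A\times[0,v])$ strictly increases in $v$, then applying Condition (1) to $A\times[0,y]$ and $A\times(y,1]$ determines $F(y)$.

## 5 Synthesized Rank Bounds

### 5.1 The Algorithm

We now observe $m$ independent patients in each RCT arm at $x_R$, and $n$ independent observational patients at $x$. Let $N=\min(m,n)$. Section 5.4 treats continuous covariates.

Let $\hat U$ be the empirical distribution function of the baseline outcome evaluated at a patient's own value, computed within each RCT arm and within the whole observational sample. Define $\hat V$ likewise from the follow-up outcomes in each RCT arm. Let $\hat C$ be the empirical law of $(\hat U,\hat V)$ in arm $t$. Let $\hat Q(A\times B)$ be the fraction of observational patients with $\hat U\in A$, $T=t$ and $Y_1\in B$.

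Rare rank changes carry much of the information, so we measure errors on a square root scale. Define
$$d(u,u')=\big|\arcsin\sqrt u-\arcsin\sqrt{u'}\big|,\qquad\gamma=\sqrt{\frac4N\log\frac{64(2N+1)^4}{\alpha}},$$
where $1-\alpha$ is the confidence level. Note that $|u-u'|\le d(u,u')$. Let $A^r$ denote the closed $r$-neighborhood of an interval $A\subseteq[0,1]$ under $d$. We say that an outcome interval $B$ **fits** in a rank interval $J$ if
$$\sqrt{\hat Q(A\times B)}\le\sqrt{\hat C(A^{4\gamma}\times J^{2\gamma})}+2\gamma\quad\text{for all intervals }A.\tag{3}$$

> **Algorithm 1: Synthesized Rank Bounds**
>
> **Input:** RCT data, observational data, level $\alpha$
>
> **Output:** intervals for $\mu_0(x)$, $\mu_1(x)$ and $f(x)$
>
> Run Lines 1–4 for $t=0$ and $t=1$.
>
> 1. Compute $\hat C$ and $\hat Q$. Let $y_1<\dots<y_k$ be the distinct observational outcomes under treatment $t$. Set $y_0=-1$ and $v_0=0$.
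> 2. For $j=1,\dots,k$, let $v_j$ be the smallest $v\in[v_{j-1},1]$ such that $(y_i,y_j]$ fits in $[v_i,v]$ for every $i<j$. Reject the assumptions if there is none.
> 3. For $y<1$ set $\check F(y)=\max\{v_j: j=0\text{ or }y_j\le y\}$, and for $y\ge1$ set $\check F(y)=1$. The upper endpoint of $\hat I_t$ is $1-\int_0^1\check F$.
> 4. Repeat Lines 1–3 with $1-Y_1$ and $1-\hat V$ to obtain $\check F^{\rm rev}$. The lower endpoint of $\hat I_t$ is $\int_0^1\check F^{\rm rev}$.
> 5. Return $\hat I_0$, $\hat I_1$ and $\hat I_1-\hat I_0$.

It suffices to check (3) on intervals $A$ whose endpoints are observed ranks, and its right side changes at no more than $m$ values of $v$. SRB therefore runs in polynomial time. It takes no copula model, overlap constant or sensitivity parameter as input.

### 5.2 Consistency

**Theorem 3.** (Coverage and consistency) *Consider Assumptions 1–3. With probability at least $1-\alpha$, for every sample size, the output of SRB contains the identified sets for $\mu_0(x)$, $\mu_1(x)$ and $f(x)$. On the same event, each endpoint lies within $\epsilon_N$ of the corresponding sharp bound, where $\epsilon_N\to0$ is a deterministic sequence depending on the population and $\alpha$.*

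### 5.3 Optimality

We now determine how short a valid interval can be. We call a copula **regular** if:

1. It has a totally positive density, meaning $c(u,v')c(u',v)\le c(u,v)c(u',v')$ whenever $u<u'$ and $v<v'$.
2. For some finite $\kappa$, each $\ell(\cdot,v)$ is locally absolutely continuous with $u(1-u)\,|\partial_u\ell(u,v)|\le\kappa$.

The first condition is a standard form of positive dependence. The second says that $\ell$ is Lipschitz in the log odds of the baseline rank.

The answer depends on the two corners of the copula in which patients change rank:
$$L(u,v)=\mathbb P(U\le u,V>v),\qquad R(u,v)=\mathbb P(U\ge u,V\le v).$$
For a tolerance $\eta\ge0$, let
$$\overline v(v)=\max\big\{v':\sqrt{\delta L(u,v)}\le\sqrt{L(u,v')}+\eta\ \text{ for all }u\big\},$$
$$\underline v(v)=\min\big\{v':\sqrt{\delta R(u,v)}\le\sqrt{R(u,v')}+\eta\ \text{ for all }u\big\}.$$
Define the *modulus*
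$$\omega(\delta,\eta)=\max_v\{\overline v(v)-\underline v(v)\}.$$
The maximum is attained because the constraints are closed. Since $I_\delta(v)\subseteq[\underline v(v),\overline v(v)]$, we always have $W(\delta)\le\omega(\delta,\eta)$.

**Theorem 4.** (Optimal length) *Consider Assumptions 1–3. Fix $\delta\in(0,1/2]$, $\alpha\in(0,1/2)$ and a treatment $t$ with a regular copula $C$.*

*(a) If $t$ has overlap $\delta$ at $x$, then with probability at least $1-\alpha$,*
$$|\hat I_t|\le\omega(\delta,K\gamma)+8\gamma,\qquad K=4+8\sqrt{1+2\kappa}.$$

*(b) Let $\eta=1/(\sqrt N\log N)$. Let $\tilde I$ be any interval computed from the same data that covers $\mu_t(x)$ with probability at least $1-\alpha$ in every population satisfying Assumptions 1–3. Then there is a population with copula $C$ and overlap $\delta$ for both treatments in which*
$$|\tilde I|\ge\max\{\omega(\delta,\eta)-4\eta,\ \omega(\delta,\eta)/2\}$$
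*with probability at least $1-2\alpha-o(1)$. The same holds for intervals that cover $f(x)$.*

SRB with $N$ patients is therefore as short as the best valid interval with order $N/\log^3N$ patients, apart from an additive $O(\sqrt{\log N/N})$. One algorithm achieves this for all regular copulas and all overlap levels. For the CATE, the upper bound sums over the two treatments and the lower bound takes their maximum, which costs a factor of at most two.

The comparison is worst case over outcome distributions and confounding mechanisms with the given overlap. Our least favorable outcome takes two values.

### 5.4 Continuous Covariates

With continuous covariates we pool patients from neighborhoods of $x_R$ and $x$. The prescribing rule need not be smooth in the covariates.

**Proposition 1.** *Suppose Assumptions 1–3 hold, with Assumptions 1 and 2 applying throughout the neighborhood of $x_R$. Suppose that in each neighborhood the conditional distribution functions of $Y_0$, $Y_1(0)$ and $Y_1(1)$ stay pointwise within $d$-distance $b$ of those at the center. Run SRB with $\gamma'=\gamma+2b$ in place of $\gamma$. With probability at least $1-\alpha$, it covers $\mu_0(x)$, $\mu_1(x)$ and $f(x)$. If $C_t$ is regular and $t$ has overlap $\delta$ throughout the neighborhood of $x$, then also $|\hat I_t|\le2\omega(\delta,K\gamma')+9\gamma'$ on that event.*

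## 6 Examples

### 6.1 Gaussian Ranks

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Suppose $\Phi^{-1}(U)$ and $\Phi^{-1}(V)$ are jointly normal with correlation $\rho\in(0,1)$, and write $\sigma=\sqrt{1-\rho^2}$.

**Corollary 1.** *The Gaussian copula is regular and separating. Both bounds in Theorem 4 equal*
$$(1+o(1))\,\frac{\sqrt{1-\rho^2}}{\rho}\cdot\frac{\log(1/\delta)}{\sqrt{\pi\log N}}.$$
*Moreover, no estimator of $f(x)$ has error $o_p(1/\sqrt{\log n})$ uniformly over populations with these copulas, continuous outcomes and overlap $\delta<1/2$, even if it knows $\rho$ and $\delta$.*

SRB thus attains the exact asymptotic constant for each treatment's mean. Weak overlap costs only a logarithm, and a more predictive baseline shrinks the interval in proportion to $\sigma/\rho$.

Conditional means alone cannot recover the effect in this model. Let $Z$ and $\xi$ be independent standard normals. Among the excluded, set
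$$Y_0=Z,\qquad Y_1(t)=\rho Z+\sigma\xi-\sigma\,\mathbb E(\xi\mid T=t),$$
where $T=1$ with probability $3/4$ if $\xi>0$ and $1/4$ otherwise. All four pre- and post-treatment group means vanish, so SDD returns zero for any coefficients. The CATE is however $-\sigma\sqrt{2/\pi}$. Reversing the prescribing rule reverses the CATE without changing the four means or the trial. Theorem 2, applied to $\Phi(Y_1)$, identifies the effect in both cases.

### 6.2 Bounded Noise

The rate improves when large changes in rank are impossible. Suppose $Y_0$ is a strictly increasing function of $V+\varepsilon$. Here $\varepsilon$ is independent of $V$ and has density proportional to $(\tau^2-s^2)^{a-1}$ on $(-\tau,\tau)$, with $\tau>0$ and $a\ge1$.

**Corollary 2.** *This copula is regular and separating, and $\omega(\delta,\eta)\asymp\eta^{2/(a+1)}$ as $\eta\to0$. Both bounds in Theorem 4 therefore equal $N^{-1/(a+1)}$ up to logarithmic factors.*

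Uniform noise corresponds to $a=1$. SRB then reaches the parametric rate up to a logarithmic factor, for every confounding mechanism with overlap.

## 7 Conclusion

We showed that an RCT can inform treatment of the patients it excludes without any model of confounding, provided that the pre–post copulas carry over. The sweep gives the sharp bounds. Separation determines whether overlap always closes them, and for regular copulas the modulus determines how fast.

Several limits remain. Point identification under a separating copula can rest on rare changes in rank, and the logarithmic rate in the Gaussian case is unavoidable. Our tolerance $\gamma$ comes from a general concentration inequality and will be conservative in small trials. We have not run experiments. Removing the logarithmic gap in Theorem 4 and proving optimality beyond regular copulas are open problems.

## Appendix A: Proofs

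### Theorem 1 (Sharp bounds)

*Proof.* **(a)** The events $\{Y_1(t)\le y\}$ and $\{V\le F(y)\}$ agree almost surely for the true $F$. The left side of (1) is thus the probability of a subevent of the right side, which proves necessity.

Now let $F_0$ and $F_1$ be compatible. The rectangles in (1) form a semiring that generates the Borel sets. Computing both measures through countable covers by rectangles shows that (1) is equivalent to $Q\le C_F$. For each $t$, set
$$e_t(u,v)=\frac{dQ}{dC_F}\big(u,F^{-1}(v)\big)\in[0,1].$$
The first margin of $Q$ gives $\int e_t(u,v)\,C_t(dv\mid u)=\mathbb P(T=t\mid U=u,X=x)$.

Construct a population at $x$ as follows. Draw $(Y_0,T)$ from its observed law. Given $U=u$ and $T$, draw $V_0$ and $V_1$ independently. The law of $V_t$ is proportional to $e_t(u,v)C_t(dv\mid u)$ if $T=t$, and to $\{1-e_t(u,v)\}C_t(dv\mid u)$ otherwise. Set $Y_1(t)=F_t^{-1}(V_t)$.

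Then $(U,V_t)\sim C_t$, and the patients with $T=t$ generate $Q_t$. Since $Y_0=G_x^{-1}(U)$ almost surely, we recover the observed law. We leave the other covariate values unchanged.

**(b)** Run (2) on the grid $y_j=j2^{-k}$, $1\le j\le2^k$, with $y_0=-1$. Write $\Psi_k(y_j)=v_j$. Let $F$ be compatible, and suppose $v_{j-1}\le F(y_{j-1})$. Then $v=F(y_j)$ is feasible in (2), because $(v_{j-1},F(y_j)]$ contains $(F(y_{j-1}),F(y_j)]$. The feasible set is closed since $C$ has uniform margins. Hence $v_j$ exists and $v_j\le F(y_j)$, and induction gives $\Psi_k\le F$ on the grid.

Summing the inequalities in (2) shows that $\Psi_k$ satisfies (1) at all pairs of grid points. The same induction with $\Psi_{k+1}$ in place of $F$ therefore gives $\Psi_k\le\Psi_{k+1}$. The limit $\Psi$ is nondecreasing, satisfies (1) at all grid points, and lies below every compatible $F$.

Set $\underline F(y)=\inf\{\Psi(y'):y'>y\text{ dyadic}\}$ on $[0,1)$, with value zero below this range and one above it. Taking limits from the right preserves (1), and raising the value at $1$ only enlarges its right side. Thus $\underline F$ is compatible. It lies below every compatible $F$ by right continuity.

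Reflecting the outcome and the follow-up rank preserves $Q\le C_F$ and reverses stochastic order. This gives $\overline F$.

**(c)** For $s\in[0,1]$, let $F^s$ equal $\underline F$ below $s$ and $\overline F$ from $s$ onward. This is a distribution function. It is compatible because, for $y<s\le y'$, the interval $(\underline F(y),\overline F(y')]$ contains $(\underline F(y),\underline F(y')]$. Its mean varies continuously between the two extremes. Part (a) lets us choose the two treatments' distributions separately, which completes the proof. ∎

### Theorem 3 (Coverage and consistency)

**Lemma 1.** *With probability at least $1-\alpha$, for both treatments and all intervals $A,B,J$,*
$$\sqrt{\hat Q(A\times B)}\le\sqrt{Q(A^{2\gamma}\times B)}+\gamma,\qquad\sqrt{\hat C(A\times J)}\le\sqrt{C(A^{2\gamma}\times J^{2\gamma})}+\gamma,$$
*and the same inequalities hold with the empirical and population measures interchanged.*

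*Proof.* We use the relative Vapnik–Chervonenkis inequalities [2, Theorem 5.1]. Suppose a class of sets picks out at most $\mathbb S$ subsets of any $2k$ points, and $P_k$ is the empirical measure of $k$ independent draws from $P$. Then each of $\sup(P-P_k)/\sqrt P$ and $\sup(P_k-P)/\sqrt{P_k}$ exceeds $\gamma$ with probability at most $4\mathbb Se^{-k\gamma^2/4}$. Outside these two events, $|\sqrt P-\sqrt{P_k}|\le\gamma$ on the whole class.

For each $t$, apply this result to two samples:

- the observational sample, with the sets $\{U\in A,T=t,Y_1\in B\}$ and the intervals of $Y_0$;
- RCT arm $t$, with the rectangles in $(U,V)$ and in $(Y_0,Y_1)$.

Each class has $\mathbb S\le2(2k+1)^4$. The function $k^{-1}\log\{64(2k+1)^4/\alpha\}$ decreases in $k$, and $k\ge N$. Each of the four applications thus fails with probability at most $\alpha/4$.

On the remaining event, every patient satisfies $|\sqrt{\hat U}-\sqrt U|\le\gamma$ and $|\sqrt{1-\hat U}-\sqrt{1-U}|\le\gamma$. The distance $d$ is arc length between the points $(\sqrt{1-u},\sqrt u)$ of a quarter circle, where an arc is at most $\sqrt2$ times its chord. Hence $d(\hat U,U)\le2\gamma$, and likewise $d(\hat V,V)\le2\gamma$ in the RCT. A patient whose estimated ranks lie in a rectangle therefore has true ranks in the enlarged rectangle, and vice versa. The rectangle bounds give the conclusion. ∎

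*Proof of Theorem 3.* We work on the event of Lemma 1. That event is invariant under reflection of the follow-up outcome and rank, so it suffices to treat $\check F$. Call $F$ *accepted* if $(y,y']$ fits in $[F(y),F(y')]$ for all $y<y'$. Write $B=(y,y']$ and $J=[F(y),F(y')]$.

Every compatible $F$ is accepted, because
$$\sqrt{\hat Q(A\times B)}\le\sqrt{Q(A^{2\gamma}\times B)}+\gamma\le\sqrt{C(A^{2\gamma}\times J)}+\gamma\le\sqrt{\hat C(A^{4\gamma}\times J^{2\gamma})}+2\gamma .$$
Applying Lemma 1 in the other direction shows that every accepted $F$ satisfies
$$\sqrt{Q(A\times B)}\le\sqrt{C(A^{8\gamma}\times J^{4\gamma})}+4\gamma\quad\text{for all }A\text{ and }y<y'.\tag{4}$$

We next show that $\check F$ is the smallest accepted distribution function. Let $F$ be accepted, and suppose $v_i\le F(y_i)$ for all $i<j$. Then $v=F(y_j)$ is feasible in Line 2. The minimum exists because the rank intervals in (3) are closed. Induction gives $\check F\le F$.

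The function $\check F$ is itself accepted. Indeed, an interval $(y,y']$ containing an observed outcome contains the same observed outcomes as some $(y_i,y_j]$ with $\check F(y)=v_i$ and $\check F(y')\ge v_j$. Any other interval fits trivially. In particular $\check F\le\underline F$, which proves coverage.

For consistency, let $\mathcal F_\gamma$ be the set of distribution functions on $[0,1]$ that satisfy (4). It contains $\check F$ and does not depend on the data. It suffices to prove that $\inf_{F\in\mathcal F_\gamma}\int_0^1F\to\int_0^1\underline F$ as $\gamma\to0$.

Take any $F_k\in\mathcal F_{\gamma_k}$ with $\gamma_k\to0$. By Helly's theorem, a subsequence converges weakly to a distribution function $F$ on $[0,1]$. Since $C$ has uniform margins, (4) passes to the limit and gives (1) at continuity points of $F$. Right continuity extends (1) to all points. Hence $F\ge\underline F$, and $\int_0^1F_k\to\int_0^1F\ge\int_0^1\underline F$ along the subsequence. The reverse bound holds because $\underline F\in\mathcal F_\gamma$. ∎

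### Theorem 4 (Optimal length)

The reflection $(U,V)\mapsto(1-U,1-V)$ preserves regularity and exchanges the corners $L$ and $R$.

**Lemma 2.** *Let $C$ be regular.*

*(i) The functions $\sqrt{L(\cdot,v)}$ and $\sqrt{R(\cdot,v)}$ are $\sqrt{1+2\kappa}$-Lipschitz under $d$.*

*(ii) If $u<u'$ and $v\le v'$, then $\ell(u,v')\,\ell(u',v)\le\ell(u',v')\,\ell(u,v)$. In particular, $L(u,v')/L(u,v)$ is nondecreasing in $u$ where it is defined.*

*Proof.* We have $\partial_u\{u(1-u)\ell^2\}\le\ell^2+2\kappa\ell\le(1+2\kappa)\ell$. Integration from zero gives $u(1-u)\ell^2\le(1+2\kappa)L$. With $u=\sin^2\theta$ and any $\epsilon>0$,
$$0\le\partial_\theta\sqrt{L+\epsilon}=\frac{\sqrt{u(1-u)}\,\ell}{\sqrt{L+\epsilon}}\le\sqrt{1+2\kappa}.$$
Letting $\epsilon\to0$ and reflecting proves (i).

For (ii), integrate $c(u,s')c(u',s)\le c(u,s)c(u',s')$ over $s\in(v,v']$ and $s'>v'$. Then add $\ell(u,v')\ell(u',v')$ to both sides. The last claim follows because $L(u,v')/L(u,v)$ is a running weighted average of the nondecreasing ratio $\ell(\cdot,v')/\ell(\cdot,v)$. ∎

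*Proof of Theorem 4(a).* We work on the event of Lemma 1 and let $F$ be the truth. Apply (4) to $\check F$ with $A=[u,1]$ and $B=(-1,y]$. Overlap gives $Q(A\times B)\ge\delta R(u,F(y))$. With $v'=\min\{\check F(y)+4\gamma,1\}$, Lemma 2(i) then yields
$$\sqrt{\delta R(u,F(y))}\le\sqrt{R(u,v')}+8\gamma\sqrt{1+2\kappa}+4\gamma\quad\text{for all }u.$$
Hence $\check F(y)\ge\underline v(F(y))-4\gamma$ at tolerance $K\gamma$.

The same argument for $\check F^{\rm rev}$ with $A=[0,u]$ gives $1-\check F^{\rm rev}(1-y)\le\overline v(F(y))+4\gamma$ at every continuity point of $F$. The length of $\hat I_t$ is the integral of $1-\check F^{\rm rev}(1-y)-\check F(y)$ over $[0,1]$, which is at most $\omega(\delta,K\gamma)+8\gamma$. ∎

*Proof of Theorem 4(b).* Let $v$ attain the maximum in $\omega(\delta,\eta)$. Define a null population $P_0$ as follows.

- Set $Y_0=U$ everywhere.
- In the RCT, set $Y_1(t)=(1+V_t)/3$.
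- At $x$, set $Y_1(t)=1\{V_t>v\}$ and $Y_1(1-t)=0$. Give treatment $t$ independently with probability $\delta$.

Both treatments have overlap $\delta$. We will build an indistinguishable population with mean near $1-\overline v(v)$.

**Step 1: a Hellinger bound.** Put $v'=\overline v(v)$, $p(u)=\delta\ell(u,v)$, $q(u)=\ell(u,v')$ and $M(u)=\int_0^up$. Consider any $u$ with $q(u)<p(u)$. Lemma 2(ii) gives $L(u,v')\le\{q(u)/p(u)\}M(u)$. The definition of $\overline v$ gives $\sqrt{M(u)}\le\sqrt{L(u,v')}+\eta$. Together these imply
$$\big(1-\sqrt{q(u)/p(u)}\big)^2\le\min\{1,\eta^2/M(u)\}.$$
Substituting $s=M(u)$, we obtain
$$H:=\int_0^1(\sqrt p-\sqrt q)_+^2\,du\le\int_0^1\min\{1,\eta^2/s\}\,ds=\eta^2\log(e/\eta^2)=o(1/N).$$
We will also use the fact that, for $0\le q\le p\le1/2$,
$$(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2\le2(\sqrt p-\sqrt q)^2.\tag{5}$$

**Step 2: the case $n\le m$.** We keep the RCT law and perturb the observational law. Given $U=u$, the cells $\{T=t,Y_1=1\}$, $\{T=t,Y_1=0\}$ and $\{T\ne t\}$ have probabilities $p$, $\delta-p$ and $1-\delta$ under $P_0$. Replace the first by $\min(p,q)$, and rescale the other two by a common factor so that the three sum to one.

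The first cell now has probability at most $q$. The second has probability at most $1-q$. Indeed, it equals $\delta\{1-\ell(u,v)\}\le1-q$ where $q\ge p$, and it equals $(\delta-p)(1-q)/(1-p)$ elsewhere. The distribution on $\{0,1\}$ with mass $v'$ at zero is thus compatible with the new law. The constant outcome of the other treatment is compatible as well.

The construction in Theorem 1(a) gives a population with this observational law and $\mu_t(x)=1-v'$. By (5), one observation has squared Hellinger distance at most $2H$ from $P_0$.

**Step 3: the case $m<n$.** We keep the observational law and perturb RCT arm $t$. Given $U=u$, the outcome exceeds $(1+v')/3$ with probability $q$ under $P_0$. Raise this probability to $q'=\max(p,q)$, keeping the conditional laws on either side of the threshold. Where $q=0$, use a uniform law above the threshold. The outcome remains continuous, and (5) again bounds the squared Hellinger distance by $2H$.

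Under the new copula, the threshold has rank $v''=1-\int q'$, and $\mathbb P(V>v''\mid U=u)=q'(u)$. We have $p\le q'$. We also have $\delta-p\le1-q'$, because $q'\le\ell(\cdot,v)$. The distribution on $\{0,1\}$ with mass $v''$ at zero is therefore compatible with the unchanged observational law. Theorem 1(a) gives a population with $\mu_t(x)=1-v''$.

It remains to bound the loss $v'-v''=\int(p-q)_+$. By Lemma 2(ii), there is a $u_c$ with $p\ge q$ below it and $p\le q$ above it. Hence
$$v'-v''=\delta L(u_c,v)-L(u_c,v')\le2\eta .$$
Moreover, $(p-q)_+\le\delta\{\ell(\cdot,v)-\ell(\cdot,v')\}$ gives $v'-v''\le\delta(v'-v)$.

**Step 4: conclusion.** Reflection produces a second alternative from $\underline v(v)$. The two alternative means differ by at least $\omega(\delta,\eta)-4\eta$, and by at least $(1-\delta)\omega(\delta,\eta)\ge\omega(\delta,\eta)/2$.

Each alternative perturbs only a sample of size $N$. Its data law therefore lies within total variation $\sqrt{2NH}=o(1)$ of that under $P_0$. The interval $\tilde I$ must then contain both alternative means with $P_0$-probability at least $1-2\alpha-o(1)$. The same argument applies to $f(x)$, because $\mu_{1-t}(x)=0$ throughout. ∎

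### Proposition 1

*Proof.* The true ranks of the pooled patients still have law $C$. Let $Q$ now refer to the pooled patients. Each pooled distribution function is pointwise within $d$-distance $2b$ of every patient's own. The proof of Lemma 1 thus applies with neighborhoods of radius $2\gamma+2b$.

Let $F=F_{tx}$. An outcome in $(y,y']$ has its rank in $[F(y),F(y')]^b$. The first display in the proof of Theorem 3 therefore holds with radius $4\gamma+4b\le4\gamma'$ for $A$ and radius $2\gamma+3b\le2\gamma'$ for $J$. Hence $F$ is accepted, which gives coverage. Inequality (4) also holds with $\gamma'$.

Finally, $V\le F(y)-b$ implies $Y_1(t)\le y$. The proof of Theorem 4(a) then gives
$$\check F(y)\ge F(y)-b-\omega(\delta,K\gamma')-4\gamma'.$$
Adding the reflected bound and using $2b\le\gamma'$ completes the proof. ∎

### Corollary 1

*Proof.* The Gaussian density is totally positive for $\rho>0$. We have $\ell(u,v)=\Phi(\{\rho\Phi^{-1}(u)-\Phi^{-1}(v)\}/\sigma)$, and $\Phi(z)\Phi(-z)/\varphi(z)$ is bounded. The copula is therefore regular.

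Let $r_\eta=2\sqrt{\log(1/\eta)}$, so that $\eta^2=e^{-r_\eta^2/2}$. Define
$$\lambda(r,z)=L(\Phi(-\sigma r),\Phi(z))=\int_z^\infty\varphi(s)\,\Phi(-r-\rho s/\sigma)\,ds .$$
The integrand is log-concave. By the Mills ratio expansion, its logarithmic derivative is $-(1+o(1))\rho r/\sigma$ as $\eta\to0$, uniformly over $r\in[r_\eta/2,r_\eta]$ and $|s|\le\sqrt{r_\eta}+2$. Uniformly over these $r$ and over $|z|\le\sqrt{r_\eta}+1$, it follows that
$$-\partial_z\log\lambda=(1+o(1))\frac{\rho r}{\sigma},\qquad\log\lambda=-(1+o(1))\frac{r^2}{2}.\tag{6}$$

Fix $\epsilon\in(0,1/2)$. For the upper bound, let $v=\Phi(z)$ with $|z|\le\sqrt{r_\eta}$, and take $r=(1-\epsilon)r_\eta$. Then $\eta^2=o(\lambda(r,z))$. Writing $\overline v(v)=\Phi(z+\Delta)$, we must have $\lambda(r,z+\Delta)\ge(\delta-o(1))\lambda(r,z)$. Equation (6) gives
$$\overline v(v)-v\le\frac{\Delta}{\sqrt{2\pi}}\le(1+o(1))\frac{\sigma\log(1/\delta)}{\sqrt{2\pi}\,\rho r}.$$
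The remaining ranks lie within $e^{-r_\eta/2}=o(1/r_\eta)$ of zero or one. Since $\overline v$ is nondecreasing, the same bound holds for them.

For the lower bound, take $v=1/2$ and $v'=\Phi(\Delta)$ with $\Delta=(1-\epsilon)\sigma\log(1/\delta)/(\rho r_\eta)$. At $u=\Phi(-\sigma r_\eta)$, Equation (6) gives $L(u,v')/L(u,v)\to\delta^{1-\epsilon}>\delta$. The ratio is no smaller at larger $u$ by Lemma 2(ii). At smaller $u$, we have $L(u,v)\le\Phi(-r_\eta)\le\eta^2$. Hence $\overline v(1/2)\ge v'$ for small $\eta$.

The copula is invariant under reflection. Letting $\epsilon\to0$ therefore gives
$$\omega(\delta,\eta)\sim\frac{2\sigma\log(1/\delta)}{\sqrt{2\pi}\,\rho\,r_\eta}.$$
Both tolerances in Theorem 4 have $r_\eta\sim\sqrt{2\log N}$, which gives the stated constant. Since $W(\delta)\le\omega(\delta,\eta)\to0$ for every $\delta$, the copula is separating.

For the last claim, let $Z,\xi,\xi'$ be independent standard normals. At $x$, set $Y_0=Z$ and $Y_1(0)=\Phi(\rho Z+\sigma\xi')$. Compare two populations with the same RCT law:

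- In the first, $Y_1(1)=\Phi(\rho Z+\sigma\xi)$ and $T$ is a fair coin.
- In the second, $Y_1(1)=\Phi(\rho Z+\sigma(\xi+\beta))$ with $\beta=k/\sqrt{\log n}$. Here $T=1$ with probability $\varphi(\xi+\beta)/\{2\varphi(\xi)\}$ when $|\xi|\le2\sqrt{\log n}$, and with probability $1/2$ otherwise.

A small constant $k>0$ keeps these probabilities in $[\delta,1-\delta]$. The treated residual $\xi+\beta$ in the second population has sub-density $\varphi/2$, except on a tail of mass $o(1/n)$. The untreated outcomes do not involve $\xi$. The two samples thus have total variation distance $o(1)$, while the CATEs differ by a quantity of exact order $\sigma\beta$. ∎

### Corollary 2

*Proof.* Let $h$ and $\mathcal H$ be the density and distribution function of $\varepsilon$. Let $g$ and $G$ be those of $V+\varepsilon$, and write $u=G(z)$. The copula density is $h(z-v)/g(z)$. It is totally positive because $h$ is log-concave.

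We have $\ell=\{\mathcal H(z-v)-\mathcal H(z-1)\}/g(z)$ and $g(z)=\mathcal H(z)-\mathcal H(z-1)$. Differentiating gives
$$u(1-u)|\partial_u\ell|\le\frac{2G(z)\{1-G(z)\}\sup_{s\in[0,1]}h(z-s)}{g(z)^2}.$$
At a small distance $r$ from either end of the support of $g$, the numerator has order $r^{a+1}r^{a-1}$ and the denominator has order $r^{2a}$. Elsewhere $g$ is bounded below. The copula is therefore regular.

Next, $L(G(z),v)=\int_v^1\mathcal H(z-s)\,ds$. Let $v'=v+\Delta$. At $z=v'-\tau$, we have $L(G(z),v')=0$ and $L(G(z),v)\gtrsim\Delta^{a+1}$. Thus $\overline v(v)-v\lesssim\eta^{2/(a+1)}$ uniformly in $v$. The same bound holds for $v-\underline v(v)$ by symmetry.

Conversely, take $v=1/2$ and $z=v-\tau+k\Delta$, where the constant $k>1$ satisfies $(1-1/k)^{a+1}>\delta$. As $\Delta\to0$,
$$\frac{L(G(z),v')}{L(G(z),v)}\to(1-1/k)^{a+1}>\delta .$$
The ratio is no smaller at larger $z$ by Lemma 2(ii). At smaller $z$, we have $L(G(z),v)\lesssim\Delta^{a+1}$, which is at most $\eta^2$ when $\Delta$ is a small multiple of $\eta^{2/(a+1)}$. Hence $\omega(\delta,\eta)\asymp\eta^{2/(a+1)}$. Separation follows from $W(\delta)\le\omega(\delta,\eta)\to0$. ∎
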